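\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\renewcommand{\P}{\mathbb P}
\renewcommand{\epsilon}{\varepsilon}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Under Limited Independence, the Last Iterate of the Projected\\
Stochastic Subgradient Method Can Pay Three Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, with stepsizes $\gamma/\sqrt t$ or $\gamma/\sqrt n$, the expected error of the $n$-th iterate of the projected stochastic subgradient method can be of order $(\log n)^3/\sqrt n$ once the independence of the additive noise is relaxed.
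On the line, three-wise independent Rademacher noise suffices, whereas four-wise independent bounded noise restores the classical bound $(\log n)/\sqrt n$.
In dimension $O(n^4)$, the larger error occurs even if any $n-n^{\alpha}$ of the bounded, identically distributed noise vectors are independent, for any fixed $\alpha\in(1/2,1)$.
A matching dimension-free upper bound holds for all convex Lipschitz objectives with a minimizer and all uncorrelated centered additive noise of bounded variance.
\end{abstract}

\section{Introduction}

Consider a convex Lipschitz function $f$ that attains its minimum $f_\star$ on a closed convex set $\X\subset\R^d$.
Suppose that the projected stochastic subgradient method is run up to time $n$ with one of the two \emph{standard schedules}: the anytime schedule $\eta_t=\gamma/\sqrt t$ or the constant schedule $\eta_t=\gamma/\sqrt n$.
When the noise is a martingale difference sequence of bounded variance, the last iterate has expected error $O\bigl((\log n)/\sqrt n\bigr)$ \cite{ShamirZhang,Orabona}, and in high dimension the logarithm is needed even without noise \cite{Harvey}.
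Beretta, Cesari, and Colomboni~\cite{BCC} recently showed that the anytime schedule attains this order on the line, under additive i.i.d.\ Rademacher noise; Ou and Wang~\cite{OuWang} have a similar example for the average iterate.
With the same noise, the constant schedule loses no logarithm on the line \cite{BCCP1}.
Its exact order for martingale noise in every dimension is found in~\cite{BCCP2}.

The order in \cite{BCC} cannot be raised as long as the noise is independent.
Its proof, however, uses independence only through Khintchine's inequality, which holds, up to a constant, under four-wise independence.
In this note, we determine how far that lower bound can be raised when the noise stays additive, bounded, centered, and identically distributed, but is only \emph{$k$-wise independent}, meaning that any $k$ of its terms are independent.
Such an oracle is unbiased at each fixed point, but need not be unbiased given the entire past, so the classical upper bound does not apply to it.

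The answer is a further factor $(\log n)^2$.
For every $b>0$ and every large $n$, Theorem~\ref{thm:line} gives a convex function on the line and three-wise independent scaled Rademacher noise such that the stochastic subgradients are bounded by $b$ and the method, started at the minimizer, satisfies
\begin{equation}\label{eq:main}
    \E\bigl[f(X_n)-f_\star\bigr]
\ge
    c\,\gamma b^2\cdot\frac{(\log n)^3}{\sqrt n}.
\end{equation}
The example works for both standard schedules, and also on a compact interval.
On the line, three cannot be replaced by four (Theorem~\ref{thm:four}).
In dimension $O(n^4)$, on the other hand, even almost complete independence does not help: for each $\alpha\in(1/2,1)$, Theorem~\ref{thm:high} obtains \eqref{eq:main}, with $c$ depending on $\alpha$, from noise in which any $n-n^\alpha$ terms are independent.

These bounds are the largest possible.
Theorem~\ref{thm:upper} shows that, in any dimension and for deterministic nonincreasing stepsizes, the classical guarantees remain valid for additive noise that is merely uncorrelated, provided that its standard deviation is multiplied by $O(\log n)$.
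With Theorem~\ref{thm:other}, this also settles two related questions for three-wise independent noise, unbounded domains being allowed.
The stepsize-weighted average has worst-case order $(\log n)^2/\sqrt n$ under the constant schedule and $(\log n)^3/\sqrt n$ under the anytime one.
For a given positive initial distance, the best deterministic schedule gives order $(\log n)/\sqrt n$, in contrast with the rate $1/\sqrt n$ available under independence \cite{JNN,LiuZhou}.
As in \cite{BCC}, all our hard instances depend on $n$.
We leave open the case $k\ge4$ in a fixed dimension $d\ge2$.

Two of the three logarithms come from the theory of orthogonal series.
The largest squared partial sum of $n$ orthonormal variables has expectation $O(n\log^2n)$, and Menshov's example, based on the kernel $1/(t-\tau)$, shows that this is sharp \cite{Rademacher,Menshov}.
Tandori~\cite{Tandori} treated decreasing weights, and Kashin~\cite{Kashin} gave examples with values $\pm1$.
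Closest to our scalar results, Narayanan~\cite{Narayanan} proved that the order $n\log^2n$ is attained by three-wise, but not by four-wise, independent random walks.
We obtain the third logarithm by making $\log n$ rare copies of Menshov's example act on a single objective.
The idea of summing rare events over the remaining time appears in \cite{BCCP1}, where the events are single large jumps.
For the upper bound, a maximal inequality for the noise is not enough in high dimension, and we apply a dyadic argument to the iterates themselves.

\section{The scalar three-wise independent lower bound}\label{sec:line}

Let $\Pi_\X$ be the Euclidean projection onto $\X$, and let $g(x)\in\partial f(x)$ be a Borel selection.
For a deterministic $X_1\in\X$, deterministic stepsizes, and noise $(W_t)_{t\ge1}$, the method is
\begin{equation}\label{eq:update}
    X_{t+1}
=
    \Pi_\X\Bigl(X_t-\eta_t\bigl(g(X_t)+W_t\bigr)\Bigr).
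\end{equation}
The symbols $c$, $C$, and $n_0$ denote positive universal constants, which we do not optimize.
Intervals of time indices consist of integers.

All our examples rest on the next lemma.
It hides, inside a three-wise independent sequence, a bias that is negative before a random time $\tau$ and positive after it.
The bias is Menshov's, and we cancel its correlations with Krivine's sine transform \cite{Krivine}.

\begin{lemma}\label{lem:noise}
Let $(I_i)$ be finitely many disjoint intervals of integers with $\abs{I_i}=3\ell_i$, and let $1\le B_i\le\ell_i$ be integers with $\sum_i\ell_i/B_i^2\le2$.
There exist a three-wise independent Rademacher sequence $(\xi_t)_{t\in\mathbb Z}$ and disjoint events $E_0$ and $E_{i,\tau}$, where $\tau$ ranges over the middle third of $I_i$, such that:
\begin{enumerate}
    \item $\P(E_0)\ge1/8$ and, given $E_0$, the $\xi_t$ are independent and centered;
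    \item $\P(E_{i,\tau})=1/(600B_i^2)$ and, given $E_{i,\tau}$, the $\xi_t$ are independent with means
    \[
        \beta^{i,\tau}_t
    \coloneqq
        \begin{cases}
            B_i/(t-\tau), & B_i\le\abs{t-\tau}\le\ell_i,\\
            0, & \text{otherwise}.
        \end{cases}
    \]
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the variables indexed by $I\coloneqq\bigcup_iI_i$ and use fresh independent signs elsewhere.
Note that $\beta^{i,\tau}$ is supported in $I_i$ and has entries in $[-1,1]$.
Let $\beta$ equal $\beta^{i,\tau}$ with probability $1/(150B_i^2)$, and $0$ with the remaining probability, which exceeds $1/2$.
Set $\Sigma\coloneqq\E[\beta\beta^\top]$.

For $0<\theta\le\pi$ and $1\le B\le\ell$, we have
\[
    \abs*{\sum_{j=B}^{\ell}\frac{\sin(j\theta)}{j}}
\le
    1+\pi.
\]
Indeed, the terms with $j\le1/\theta$ contribute at most $1$.
The others contribute at most $\pi$ by summation by parts, since the sums of $\sin(j\theta)$ over intervals are bounded by $1/\sin(\theta/2)\le\pi/\theta$.
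For $v\in\R^I$, Parseval's identity, applied to each restriction $v|_{I_i}$, now gives
\[
    v^\top\Sigma v
=
    \frac1{150}\sum_i\sum_\tau\Biggl(\sum_{B_i\le\abs j\le\ell_i}\frac{v_{\tau+j}}{j}\Biggr)^2
\le
    \frac{4(1+\pi)^2}{150}\norm v^2
\le
    \frac12\norm v^2.
\]
Thus $\norm\Sigma\le1/2$ in operator norm.

Define $S_{st}\coloneqq\sin(\pi\Sigma_{st}/2)$.
The $p$-th entrywise power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes p}$, so its norm is at most $2^{-p}$.
Expanding the sine yields $\norm S\le\sinh(\pi/4)<1$.
Since $S_{tt}\ge0$, the matrix $\mathrm{Id}-S+\operatorname{diag}(S)$ is positive definite with unit diagonal.
Let $\zeta'$ be the vector of signs of a centered Gaussian vector with this covariance.
The signs of two jointly Gaussian standard variables with correlation $r$ have correlation $\frac2\pi\arcsin r$, so $\E[\zeta'_s\zeta'_t]=-\Sigma_{st}$ for $s\ne t$.
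Given $\beta$, let $\zeta$ have independent $\pm1$ entries with means $\beta_t$, so that $\E[\zeta_s\zeta_t]=\Sigma_{st}$ for $s\ne t$.

Take two further independent Rademacher variables $\chi$ and $\chi'$.
Put $\xi\coloneqq\chi\zeta$ if $\chi'=1$, and $\xi\coloneqq\chi\zeta'$ otherwise.
Products of one or three entries of $\xi$ are centered because of $\chi$, and products of two distinct entries are centered by the cancellation above.
For $\pm1$ variables, this says that every triple is uniformly distributed.
The required events are $E_{i,\tau}\coloneqq\{\chi=\chi'=1,\ \beta=\beta^{i,\tau}\}$ and $E_0\coloneqq\{\chi=\chi'=1,\ \beta=0\}$.
\end{proof}

Our objective has a steep side, which absorbs the negative bias, and a gentle side, on which the positive bias accumulates.
The best gentle slope for the interval $I_i$ depends only on the ratio $\ell_i/B_i$.
By keeping this ratio fixed, we make one objective hard at every scale.

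\begin{lemma}\label{lem:block}
Let $\sigma>0$, let $K\ge32$ be an integer, and set
\[
    R\coloneqq4^K,
\qquad
    m\coloneqq R^3,
\qquad
    \epsilon\coloneqq\frac{\sigma\log R}{24R},
\qquad
    f_0(x)\coloneqq\max\{\epsilon x,-2\sigma x\}.
\]
Let $g_0(x)\coloneqq\epsilon$ for $x\ge0$ and $g_0(x)\coloneqq-2\sigma$ for $x<0$.
There exist three-wise independent Rademacher variables $\xi_1,\dots,\xi_m$ with the following property.
Let $\eta>0$ and $h_1,\dots,h_m\in[\eta,2\eta]$, let $\X$ be a closed interval containing $[0,\eta\sigma R^{5/2}]$, and let $Y_1\ge-4\eta\sigma$ be a bounded $\X$-valued random variable.
Then the recurrence $Y_{t+1}=\Pi_\X\bigl(Y_t-h_t(g_0(Y_t)-\sigma\xi_t)\bigr)$ satisfies
\begin{equation}\label{eq:block}
    \E\bigl[f_0(Y_{m+1})\bigr]
\ge
    \frac{\eta\sigma^2K^3}{28800}.
\end{equation}
If $\X=\R$ and $Y_1=0$, then also
\begin{equation}\label{eq:floor}
    \E\bigl[f_0(Y_t)\bigr]
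\ge
    \frac{\eta\sigma^2}{m}
\qquad
    \text{for $2\le t\le m+1$}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:noise} with
\[
    B_i\coloneqq4^iR,
\qquad
    \ell_i\coloneqq4^iR^2,
\qquad
    I_i\coloneqq(m-4\ell_i,\,m-\ell_i],
\qquad
    0\le i<K.
\]
These intervals are disjoint subsets of $[1,m]$, and $\sum_i\ell_i/B_i^2=\sum_i4^{-i}\le2$.

A step from a negative point does not go left, and a step from a nonnegative point has length at most $4\eta\sigma$.
Hence $Y_t\ge-4\eta\sigma$ for all $t$.
Put $\bar x\coloneqq\eta\sigma R^{5/2}$ and $a_t\coloneqq h_t(\sigma\xi_t-\epsilon)$.
Since $g_0\le\epsilon$, we have $Y_{t+1}\ge\min\{Y_t+a_t,\bar x\}$, and by induction, for every $\tau\in[1,m]$,
\begin{equation}\label{eq:unroll}
    Y_{m+1}
\ge
    \min\Biggl\{Y_\tau+\sum_{t=\tau}^ma_t,\ \ \bar x+\min_{\tau<j\le m+1}\sum_{t=j}^ma_t\Biggr\}.
\end{equation}

Condition on $E_{i,\tau}$ and write $\beta_t$ for $\beta^{i,\tau}_t$.
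The interval $[\tau,m]$ has at most $3\ell_i$ elements, the means $\beta_t$ are nonnegative on it, and
\[
    \sum_{t=\tau}^m\beta_t
=
    B_i\sum_{j=B_i}^{\ell_i}\frac1j
\ge
    B_i\log R.
\]
Moreover, $\bar x\ge\eta\sigma B_i\log R$, because $B_i\le R^2$.
Therefore \eqref{eq:unroll} implies
\[
    Y_{m+1}
\ge
    \eta\sigma B_i\log R-4\eta\sigma-6\eta\epsilon\ell_i-\sigma M,
\qquad
    M\coloneqq\max_{\tau\le j\le m}\abs*{\sum_{t=j}^mh_t(\xi_t-\beta_t)}.
\]
The summands in $M$ are conditionally independent and centered.
Doob's $L^2$ inequality, applied backwards in time, gives $\E[M\mid E_{i,\tau}]\le2\sqrt{12\eta^2\ell_i}\le7\eta B_i$.
Since $6\epsilon\ell_i=\frac14\sigma B_i\log R$ and $\log R\ge44$, we obtain
\[
    \E[Y_{m+1}\mid E_{i,\tau}]
\ge
    \eta\sigma B_i\Bigl(\frac34\log R-11\Bigr)
\ge
    \frac12\eta\sigma B_i\log R.
\]
There are $\ell_i$ values of $\tau$ for each $i$, and $f_0(x)\ge\max\{0,\epsilon x\}$.
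Consequently,
\[
    \E\bigl[f_0(Y_{m+1})\bigr]
\ge
    \sum_{i=0}^{K-1}\frac{\ell_i}{600B_i^2}\cdot\frac{\epsilon\eta\sigma B_i\log R}{2}
=
    \frac{\eta\sigma^2K(\log R)^2}{28800},
\]
which proves \eqref{eq:block}.

Finally, let $\X=\R$ and $Y_1=0$.
Given $E_0$, the sign $\xi_{t-1}$ is symmetric and independent of $Y_{t-1}$, so $\E[\abs{Y_t}\mid E_0]\ge\eta\sigma$.
As $f_0(x)\ge\epsilon\abs x$ and $\epsilon\ge\sigma/R\ge8\sigma/m$, inequality \eqref{eq:floor} follows.
\end{proof}

Placing this block at the end of the run gives our first lower bound.

\begin{theorem}\label{thm:line}
For all $b>0$ and $n\ge n_0$, one can find a convex $f\colon\R\to\R$, a Borel selection $g$, and noise $(W_t)_{t\ge1}$ with the following properties:
\begin{enumerate}
    \item $f$ is $(b/2)$-Lipschitz and its only minimizer is $0$;
    \item the $W_t$ are three-wise independent and uniform on $\{-b/4,b/4\}$, so that $\abs{g(x)+W_t}\le b$;
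    \item for every $\gamma>0$, every closed interval $\X\supseteq[0,\gamma b]$, including $\X=\R$, and either standard schedule, the iterates \eqref{eq:update} started at $X_1=0$ satisfy
    \[
        \E\bigl[f(X_n)-f_\star\bigr]
    \ge
        c\,\gamma b^2\cdot\frac{(\log n)^3}{\sqrt n}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma\coloneqq b/4$ and $\eta\coloneqq\gamma/\sqrt n$, and let $K$ be the largest integer with $4^{5K}\le n$.
Take $f\coloneqq f_0$ and $g\coloneqq g_0$ from Lemma~\ref{lem:block}.
Set $W_{n-m-1+t}\coloneqq-\sigma\xi_t$ for $1\le t\le m$, and let all other $W_t$ be fresh independent signs multiplied by $\sigma$.
The first two properties are immediate.

We claim that $X_{t+1}\ge-2\sigma\eta_t$ for every $t\ge1$.
This is clear if $X_t\ge0$, and in particular for $t=1$.
If $X_t<0$, then induction and $\eta_{t-1}\le\frac32\eta_t$ give
\[
    X_{t+1}
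\ge
    \min\{0,\,-2\sigma\eta_{t-1}+\sigma\eta_t\}
\ge
    -2\sigma\eta_t.
\]
Since $m\le n^{3/5}$, for large $n$ we have $\eta_t\in[\eta,2\eta]$ whenever $n-m-1\le t\le n$.
In particular, $X_{n-m}\ge-4\eta\sigma$.
Also, $\eta\sigma R^{5/2}\le\gamma b$.
Lemma~\ref{lem:block} thus applies to $Y_t\coloneqq X_{n-m-1+t}$, and $K\ge(\log n)/10$ for large $n$.
\end{proof}

\section{The almost independent lower bound in high dimension}\label{sec:high}

Viewed in $L^2$, the signs of Lemma~\ref{lem:block} are fixed orthonormal vectors, and $(Y_t)$ is a deterministic run of the method on the convex function $Y\mapsto\E[f_0(Y)]$.
Hence any orthonormal noise vectors are harmful to an objective that is built for them.
We arrange that the early noise, which remains stored in the iterate, determines the last $m$ noise vectors through an error-correcting code, and that a maximum of convex functions selects the corresponding objective.
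Maxima that recognize the sample from the iterate have been used in generalization lower bounds \cite{Feldman,SSK}, and the use of random polynomials for limited independence goes back to Joffe~\cite{Joffe}.

\begin{theorem}\label{thm:high}
Fix $\alpha\in(1/2,1)$ and let $n$ be sufficiently large in terms of $\alpha$.
For all $b,\gamma>0$ and either standard schedule, one can find $d\le33n^4$, a cube $\X\subset\R^d$ centered at $0$, a convex $f\colon\R^d\to\R$, a Borel selection $g$, and noise $(W_t)_{t\ge1}$ with the following properties:
\begin{enumerate}
    \item $f$ is $(3b/4)$-Lipschitz and is minimized at $0$;
    \item the $W_t$ are symmetric and identically distributed, with $\norm{W_t}=b/4$;
    \item any collection of at most $n-n^\alpha$ of the $W_t$ is independent;
    \item the iterates \eqref{eq:update} started at $X_1=0$ satisfy
    \[
        \E\bigl[f(X_n)-f_\star\bigr]
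    \ge
        c\,\Bigl(\alpha-\frac12\Bigr)^3\gamma b^2\cdot\frac{(\log n)^3}{\sqrt n}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma\coloneqq b/4$ and $\eta\coloneqq\gamma/\sqrt n$, and let $K$ be the largest integer such that $m\coloneqq4^{3K}\le n^{(\alpha-1/2)/3}$.
Set
\[
    N\coloneqq n-1-m,
\quad
    r\coloneqq\bigl\lceil48m^{5/2}\sqrt n\bigr\rceil,
\quad
    k\coloneqq N-r,
\quad
    \mu\coloneqq\frac{\sigma}{2m\sqrt n},
\quad
    \rho\coloneqq6\eta\sigma m.
\]
For large $n$, we have $K\ge32$, $k-m\ge n-n^\alpha\ge2$, and $h_j\coloneqq\eta_{N+j}\in[\eta,2\eta]$ for $1\le j\le m$.

\medskip\noindent\emph{The deterministic run.}
Take $(\xi_j)$ and $(Y_j)$ from Lemma~\ref{lem:block}, on the whole line and with $Y_1=0$.
Let $G_j\coloneqq g_0(Y_j)$, and let $H\subset L^2$ be the span of $\xi_1,\dots,\xi_m,G_1,\dots,G_m$.
From now on these objects are fixed vectors of $H$.
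The $\xi_j$ are orthonormal, and
\begin{equation}\label{eq:lift}
    Y_{j+1}=Y_j-h_j(G_j-\sigma\xi_j),
\qquad
    \norm{Y_{j+1}}\le\rho,
\qquad
    1\le j\le m.
\end{equation}
The function $F(Y)\coloneqq\E[f_0(Y)]$ is convex and $2\sigma$-Lipschitz on $H$, with $F(0)=0$ and $G_j\in\partial F(Y_j)$.

\medskip\noindent\emph{The noise.}
Let $\F$ be a field whose size $q\in[4n^2,8n^2)$ is a power of two, and put $d\coloneqq q^2/2+m$.
Split the first $q^2/2$ coordinates of $\R^d$ into blocks of size $q/2$ indexed by $a\in\F$.
Let $z\mapsto v(a,z)$ be a bijection from $\F$ onto the $q$ signed coordinate vectors of block $a$.

Fix distinct $z_1,\dots,z_{2m}\in\F$.
Draw, independently and uniformly, $T_1,\dots,T_N\in\F$ and a polynomial $P$ over $\F$ of degree less than $k$.
If the points $T_1,\dots,T_N,z_1,\dots,z_{2m}$ are distinct, define
\[
    V_t\coloneqq v\bigl(T_t,P(T_t)\bigr)\quad(1\le t\le N),
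\qquad
    V_{N+j}\coloneqq v\bigl(P(z_{2j-1}),P(z_{2j})\bigr)\quad(1\le j\le m).
\]
Otherwise, use the same formulas with the $N+2m$ evaluations of $P$ replaced by fresh independent uniform elements of $\F$.
In both cases, given $(T_t)$, any $k$ of these $N+2m$ elements are independent and uniform; in the first case this is polynomial interpolation.
Any $k-m$ of the vectors $V_t$ involve at most $k$ such elements, and are therefore independent and uniform on the range of $v$.
Use fresh independent copies for $t\ge n$, and put $W_t\coloneqq-\sigma V_t$.
This gives the second and third properties.

Call $\omega=(T_1,\dots,T_N,P)$ \emph{good} if the $N+2m$ points above are distinct and $V_1,\dots,V_{n-1}$ are orthogonal.
By pairwise independence and a union bound, this fails with probability at most
\[
    \frac1q\left[\binom N2+2mN+\binom{n-1}2\right]
\le
    \frac{3n^2}{2q}
\le
    \frac12.
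\]

\medskip\noindent\emph{The objective.}
Fix a linear isometry from the orthogonal complement of $\xi_1,\dots,\xi_m$ in $H$ into the last $m$ coordinates of $\R^d$.
For good $\omega$, extend it to an isometry $U_\omega\colon H\to\R^d$ by $U_\omega\xi_j\coloneqq V_{N+j}$.
This map depends only on $P$, and its range is orthogonal to $V_1,\dots,V_N$.
Define
\[
    u_\omega\coloneqq\sum_{t=1}^NV_t,
\qquad
    w_t\coloneqq\min\{\sigma\eta_t,\rho\},
\qquad
    w\coloneqq\sum_{t=1}^Nw_t,
\]
so that $\eta\sigma\le w_t\le\rho$ for $t\le N$.
Let $\X\coloneqq[-\rho,\rho]^d$ and
\[
    \varphi_\omega(x)\coloneqq F(U_\omega^*x)+\mu\bigl(\ip{u_\omega,x}-w\bigr),
\qquad
    f(x)\coloneqq\max\Bigl\{0,\ \max_{\omega\text{ good}}\varphi_\omega(x)\Bigr\}.
\]
The function $f$ is deterministic and convex, its Lipschitz constant is at most $2\sigma+\mu\sqrt N\le3\sigma$, and $f(0)=0=f_\star$.

\medskip\noindent\emph{The trajectory.}
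Let $\theta_j\coloneqq\mu\sum_{i<j}h_i$, so that $0\le\theta_j\le2\mu\eta m<\eta\sigma$ for $j\le m+1$.
For good $\omega$, we will show that the iterates are
\[
    x^\omega_t\coloneqq\sum_{s<t}w_sV_s\quad(1\le t\le N),
\qquad
    x^\omega_{N+j}\coloneqq\sum_{s=1}^N(w_s-\theta_j)V_s+U_\omega Y_j\quad(1\le j\le m+1).
\]
Each of these points has the form $x=\sum_{s\le N}c_sV_s+U_\omega y$ with $0\le c_s\le w_s$ and $\norm y\le\rho$.
The summands have disjoint supports, so $x\in\X$.
Clearly $\varphi_\omega(x^\omega_t)<0$ for $t\le N$, and $\varphi_\omega(x^\omega_{N+1})=0$.
Since $\mu N\theta_j\le\eta\sigma^2/(2m)$, inequality \eqref{eq:floor} gives
\begin{equation}\label{eq:own}
    \varphi_\omega(x^\omega_{N+j})
=
    F(Y_j)-\mu N\theta_j
\ge
    \frac12F(Y_j)
>
    0
\qquad
    \text{for $2\le j\le m+1$}.
\end{equation}

Next, we evaluate at such a point $x$ the piece of another good outcome $\omega'$, with polynomial $P'$.
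The entries of $u_{\omega'}$ lie in $\{-1,0,1\}$, so $\ip{u_{\omega'},V_s}\le1$.
If $P'=P$, then $U_{\omega'}=U_\omega$ and $u_{\omega'}$ is orthogonal to the range of this map.
Hence
\begin{equation}\label{eq:same}
    \varphi_{\omega'}(x)
\le
    F(y)+\mu\Bigl(\sum_{s\le N}c_s-w\Bigr)
=
    \varphi_\omega(x).
\end{equation}
Suppose that $P'\ne P$.
Then $\ip{u_{\omega'},V_s}\le0$ unless $P'(T_s)=P(T_s)$, and this equality holds for at most $k-1=N-r-1$ indices $s\le N$.
Moreover, $U_\omega y$ uses at most $m$ of the first $q^2/2$ coordinates.
It follows that $\ip{u_{\omega'},x}\le w-(r+1)\eta\sigma+m\rho$.
The range of $U_{\omega'}$ is supported on $2m$ coordinates, so $\norm{U_{\omega'}^*x}\le\sqrt{2m}\,\rho$.
Therefore
\begin{equation}\label{eq:different}
    \varphi_{\omega'}(x)
\le
    2\sigma\sqrt{2m}\,\rho+\mu m\rho-\mu(r+1)\eta\sigma
<
    \eta\sigma\bigl(24\sigma m^{3/2}-\mu r\bigr)
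\le
    0.
\end{equation}
Thus $f(x^\omega_t)=0$ for $t\le N$, and $f(x^\omega_t)=\varphi_\omega(x^\omega_t)$ for $N<t\le n$.
In particular, the following are subgradients of $f$:
\[
    g(x^\omega_t)\coloneqq0\quad(1\le t\le N),
\qquad
    g(x^\omega_{N+j})\coloneqq U_\omega G_j+\mu u_\omega\quad(1\le j\le m).
\]

These prescriptions are consistent.
Indeed, suppose that $x=x^\omega_{N+j}=x^{\omega'}_{t}$.
As $\varphi_\omega(x)\ge0$, inequalities \eqref{eq:same} and \eqref{eq:different}, with the two outcomes exchanged, force $P'=P$ and $t>N$.
Then $U_{\omega'}=U_\omega$.
The vector $x-U_\omega U_\omega^*x$ has sign pattern $u_\omega$ and $\ell_1$ norm $w-N\theta_j$, whence $u_{\omega'}=u_\omega$ and $t=N+j$.
Outside these finitely many points, let $g$ be the subgradient of least norm, which is a Borel selection.

If the realized outcome $\omega$ is good, each of the first $N$ steps fills a new coordinate, which the projection truncates to magnitude $w_t$.
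By \eqref{eq:lift}, the remaining steps lead from $x^\omega_{N+j}$ to $x^\omega_{N+j+1}$.
Hence $X_n=x^\omega_n$ with probability at least $1/2$.
Since $f\ge0$, inequalities \eqref{eq:own} and \eqref{eq:block} yield
\[
    \E\bigl[f(X_n)\bigr]
\ge
    \frac14F(Y_{m+1})
\ge
    \frac{\eta\sigma^2K^3}{115200}.
\]
To conclude, note that $K\ge(\alpha-1/2)(\log n)/20$ for large $n$.
\end{proof}

\section{The lower bounds for averages and arbitrary stepsizes}\label{sec:other}

The same noise lemma limits what can be gained by averaging or by changing the schedule.

\begin{theorem}\label{thm:other}
Let $\X=[0,\infty)$, $b>0$, and $n\ge n_0$.
Each of the following statements holds for some objective $f(x)=\epsilon x$ with $0<\epsilon\le b/2$ and $g\equiv\epsilon$, and some three-wise independent noise uniform on $\{-b/4,b/4\}$:
\begin{enumerate}
    \item for every starting point $X_1=D\ge0$, all deterministic nonnegative stepsizes, and all $t\le n$,
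    \[
        \E\bigl[f(X_t)-f_\star\bigr]
    \ge
        c\left(bD\,\frac{\log n}{\sqrt n}+b^2\,\frac{(\log n)^2}{n}\sum_{s<t}\eta_s\right);
    \]
    \item for $X_1=0$, the anytime schedule with any $\gamma>0$, and all $t\in(n/2,n]$,
    \[
        \E\bigl[f(X_t)-f_\star\bigr]
    \ge
        c\,\gamma b^2\cdot\frac{(\log n)^3}{\sqrt n}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma\coloneqq b/4$ and $W_t\coloneqq-\sigma\xi_t$, with $\xi$ from Lemma~\ref{lem:noise}.
In both parts,
\begin{equation}\label{eq:lindley}
    X_{t+1}
=
    \max\bigl\{0,\ X_t+\eta_t(\sigma\xi_t-\epsilon)\bigr\}.
\end{equation}

For the first statement, use the single interval $I_1\coloneqq(-3n,3n]$, with $\ell_1\coloneqq2n$ and $B_1\coloneqq\lceil\sqrt n\rceil$.
The events $A_t\coloneqq\bigcup_{\tau<t}E_{1,\tau}$ increase with $t$.
For $1\le t\le n$ and $B_1\le j\le n$, the index $t-j$ lies in the middle third of $I_1$.
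Hence, for $n\ge16$,
\[
    \E[\xi_t\mathbf 1_{A_t}]
\ge
    \frac1{600B_1}\sum_{j=B_1}^n\frac1j
\ge
    \frac{\log n}{4800\sqrt n}
\eqqcolon
    \kappa.
\]
Choose $\epsilon\coloneqq\sigma\kappa/3$.
From \eqref{eq:lindley},
\[
    \E[X_{t+1}\mathbf 1_{A_{t+1}}]\ge\E[X_t\mathbf 1_{A_t}]+2\epsilon\eta_t,
\qquad
    \E[X_{t+1}]\ge\E[X_t]-\epsilon\eta_t.
\]
Adding and iterating gives $2\E[X_t]\ge D+\epsilon\sum_{s<t}\eta_s$, and it remains to multiply by $\epsilon/2$.

For the second statement, let $K$ be the largest integer with $16^K\le n/2$, and use
\[
    I_i\coloneqq(4^i,4^{i+1}],
\qquad
    \ell_i\coloneqq4^i,
\qquad
    B_i\coloneqq2^i\bigl\lceil\sqrt K\bigr\rceil,
\qquad
    K\le i<2K.
\]
Then $1/4\le\sum_i\ell_i/B_i^2\le1$, so the events $E_{i,\tau}$ have total probability at least $1/2400$.
For large $n$, we also have $\log(\ell_i/B_i)\ge K/2$.
Choose $\epsilon\coloneqq\sigma K^{3/2}/(16\sqrt n)$.
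Unrolling \eqref{eq:lindley} from time $\tau$ shows that, for $n/2<t\le n$,
\[
    \E[X_t\mid E_{i,\tau}]
\ge
    \frac{\gamma\sigma B_i}{2^{i+1}}\log\frac{\ell_i}{B_i}-2\gamma\epsilon\sqrt n
\ge
    \frac{\gamma\sigma K^{3/2}}{8}.
\]
Since $X_t\ge0$, summing over these events and multiplying by $\epsilon$ proves the claim.
\end{proof}

Let $\bar X_n\coloneqq\sum_{t\le n}\eta_tX_t\big/\sum_{t\le n}\eta_t$.
Under either standard schedule, the times in $(n/2,n]$ carry at least a quarter of the weight.
As $f$ is linear, Theorem~\ref{thm:other} bounds the error of $\bar X_n$ from below by a constant multiple of $\gamma b^2(\log n)^2/\sqrt n$ for the constant schedule, and of $\gamma b^2(\log n)^3/\sqrt n$ for the anytime schedule.
Likewise, no deterministic choice of stepsizes and convex averaging weights gets below $c\,bD(\log n)/\sqrt n$ on the first instance.

\section{The matching upper bounds}\label{sec:upper}

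In this section, $\X\subset\R^d$ is nonempty, closed, and convex, and $f\colon\X\to\R$ is convex and $L$-Lipschitz, with $\norm g\le L$ and a minimizer $x_\star$ satisfying $\norm{X_1-x_\star}\le D$.
Of the noise we require only that
\begin{equation}\label{eq:uncorrelated}
    \E\norm{W_t}^2\le\sigma^2,
\qquad
    \E\ip{W_s,W_t}=0\quad\text{for $s\ne t$}.
\end{equation}
This covers all the examples above and makes the iterates square integrable.
Put
\[
    \Lambda
\coloneqq
    L+\sigma\Bigl(2+\frac12\lceil\log_2n\rceil\Bigr).
\]

The usual analysis discards the terms $\E\ip{W_t,X_t-x_\star}$, which no longer vanish.
We control them by comparing the iterates with their moving averages over windows of length $1,2,4,\dots$.
The correlation accumulated up to one scale bounds the displacement at that scale, which in turn bounds the correlation added at the next.

\begin{lemma}\label{lem:energy}
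Let $1\le k\le n$ and $\eta_k\ge\dots\ge\eta_n>0$.
Let $Z$ be a square-integrable $\X$-valued random variable with $\E[f(Z)]\le\E[f(X_t)]$ for all $t\in[k,n]$.
Then
\[
    2\sum_{t=k}^n\eta_t\,\E\bigl[f(X_t)-f(Z)\bigr]
\le
    \Biggl(\bigl(\E\norm{X_k-Z}^2\bigr)^{1/2}+\Lambda\biggl(\sum_{t=k}^n\eta_t^2\biggr)^{1/2}\Biggr)^2.
\]
\end{lemma}

\begin{proof}
Extend the trajectory to all integers by $Y_t\coloneqq Z$ for $t<k$ and $Y_t\coloneqq X_{\min\{t,n+1\}}$ for $t\ge k$.
For $t\in[k,n]$, let
\[
    h_t\coloneqq\eta_t,
\qquad
    u_t\coloneqq-\eta_tW_t,
\qquad
    q_t\coloneqq(L+\sigma)^2\eta_t^2.
\]
Set these quantities to zero for all other $t$, except that $q_{k-1}\coloneqq\E\norm{X_k-Z}^2$.
Write $Q\coloneqq\sum_tq_t$ and $V\coloneqq\sigma^2\sum_th_t^2$.
The numbers $\delta_t\coloneqq\E[f(Y_t)-f(Z)]$ vanish for $t<k$ and are nonnegative on $[k,n]$.
For all integers $s\le t$,
\begin{equation}\label{eq:onestep}
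    \E\norm{Y_{t+1}-Y_s}^2-\E\norm{Y_t-Y_s}^2
\le
    q_t+2\E\ip{u_t,Y_t-Y_s}+2h_t(\delta_s-\delta_t).
\end{equation}
For $t\in[k,n]$, this follows from the nonexpansiveness of $\Pi_\X$ and the subgradient inequality.
For $t=k-1$ it is an identity, and for the remaining $t$ both sides vanish.

For $\ell\ge1$, define
\[
    \bar Y^\ell_t\coloneqq\frac1\ell\sum_{i=0}^{\ell-1}Y_{t-i},
\qquad
    A_\ell\coloneqq Q+2\sum_t\E\ip{u_t,Y_t-\bar Y^\ell_t}.
\]
Since the stepsizes do not increase, $\sum_th_t\delta_{t-i}=\sum_{s=k}^nh_{s+i}\delta_s\le\sum_th_t\delta_t$ for every $i\ge0$.
Summing \eqref{eq:onestep} over all pairs with $0\le t-s<\ell$ and dividing by $\ell$ therefore gives
\begin{equation}\label{eq:displacement}
    \frac1\ell\sum_s\E\norm{Y_{s+\ell}-Y_s}^2
\le
    A_\ell.
\end{equation}
In particular, $A_\ell\ge0$.
By \eqref{eq:uncorrelated}, we also have $\frac1\ell\sum_s\E\norm{u_s+\dots+u_{s+\ell-1}}^2\le V$.
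Now $\bar Y^\ell_t-\bar Y^{2\ell}_t=\frac1{2\ell}\sum_{i=0}^{\ell-1}(Y_{t-i}-Y_{t-i-\ell})$, so the Cauchy--Schwarz inequality and \eqref{eq:displacement} yield
\begin{equation}\label{eq:doubling}
    A_{2\ell}-A_\ell
=
    \frac1\ell\sum_s\E\ip{u_s+\dots+u_{s+\ell-1},\,Y_s-Y_{s-\ell}}
\le
    \sqrt{VA_\ell}.
\end{equation}
Hence $\sqrt{A_{2\ell}}\le\sqrt{A_\ell}+\frac12\sqrt V$.
Fix $J\coloneqq\lceil\log_2n\rceil$ and $\ell\coloneqq2^J$.
As $A_1=Q$, we get $\sqrt{A_\ell}\le\sqrt Q+\frac J2\sqrt V$.

For $t\in[k,n]$, the window of length $\ell$ ending at $t$ contains $[k,t]$.
Thus $\bar Y^{2\ell}_t=\frac12(\bar Y^\ell_t+Z)$.
Summing \eqref{eq:onestep} over $t\in[k-1,n]$ with $s=k-1$, and using \eqref{eq:doubling} once more, we find
\[
    2\sum_th_t\delta_t
\le
    Q+2\sum_t\E\ip{u_t,Y_t-Z}
=
    A_\ell+2(A_{2\ell}-A_\ell)
\le
    \bigl(\sqrt{A_\ell}+\sqrt V\bigr)^2.
\]
The lemma follows from $\sqrt Q\le\sqrt{q_{k-1}}+(L+\sigma)\bigl(\sum_th_t^2\bigr)^{1/2}$.
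\end{proof}

To reach the last iterate, we use the suffix-averaging argument of \cite{ShamirZhang,Orabona}.
We apply it to the suffix minima of the expected errors, which meet the hypothesis on $Z$; comparisons with a best iterate also appear in \cite{JNN}.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:uncorrelated}, let $\eta_1\ge\dots\ge\eta_n>0$, and write $S_k\coloneqq\sum_{t=k}^n\eta_t$.
Then
\begin{equation}\label{eq:upper}
    \E\bigl[f(\bar X_n)-f_\star\bigr]
\le
    \frac{D^2+\Lambda^2\sum_{t=1}^n\eta_t^2}{S_1},
\qquad
    \E\bigl[f(X_n)-f_\star\bigr]
\le
    \frac{D^2}{S_1}+\Lambda^2\Biggl(\eta_n+\sum_{t=1}^{n-1}\frac{\eta_t^2}{S_{t+1}}\Biggr).
\end{equation}
In particular:
\begin{enumerate}
    \item under either standard schedule,
    \[
        \E\bigl[f(X_n)-f_\star\bigr]
    \le
        \frac{D^2/\gamma+\gamma\Lambda^2(3+2\log n)}{\sqrt n};
    \]
    \item if $D,\Lambda>0$ and $\eta_t=D(n-t+1)/(\Lambda n^{3/2})$, a linearly decaying schedule as in \cite{ZamaniGlineur,LiuZhou}, then $\E[f(X_n)-f_\star]\le6D\Lambda/\sqrt n$.
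\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_t\coloneqq\E[f(X_t)-f_\star]$ and $Q_k\coloneqq\sum_{t=k}^n\eta_t^2$.
Lemma~\ref{lem:energy} with $k=1$ and $Z=x_\star$ gives
\begin{equation}\label{eq:sum}
    \sum_{t=1}^n\eta_te_t
\le
    D^2+\Lambda^2Q_1,
\end{equation}
and convexity yields the first bound in \eqref{eq:upper}.

Let $a_k\coloneqq\min_{k\le t\le n}e_t$, and let $k'\in[k,n]$ attain this minimum.
Then $a_t=a_k$ on $[k,k']$, while $a_t\le e_t$ for all $t$.
Lemma~\ref{lem:energy}, applied on $[k',n]$ with $Z=X_{k'}$, shows that
\[
    \sum_{t=k}^n\eta_t(a_t-a_k)
\le
    \sum_{t=k'}^n\eta_t(e_t-e_{k'})
\le
    \Lambda^2Q_k.
\]
For $k<n$, the weighted means $M_k\coloneqq S_k^{-1}\sum_{t=k}^n\eta_ta_t$ therefore satisfy
\[
    M_{k+1}-M_k
=
    \Bigl(\frac1{S_{k+1}}-\frac1{S_k}\Bigr)\sum_{t=k}^n\eta_t(a_t-a_k)
\le
    \Bigl(\frac1{S_{k+1}}-\frac1{S_k}\Bigr)\Lambda^2Q_k.
\]
Sum over $k<n$, use $M_n=e_n$, and bound $M_1$ by \eqref{eq:sum}.
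The total coefficient of $\Lambda^2\eta_t^2$ is $1/S_{\min\{t+1,n\}}$, which gives the second bound in \eqref{eq:upper}.

Both standard schedules satisfy $\eta_t^2\le\gamma^2/t$ and $S_k\ge(n-k+1)\gamma/\sqrt n$.
The first special case follows from $\sum_{t<n}\frac{n}{t(n-t)}\le2+2\log n$.
If $\eta_t=\theta(n-t+1)$, then $S_1\ge\theta n^2/2$ and $\eta_t^2/S_{t+1}\le4\theta$.
The error is then at most $2D^2/(\theta n^2)+4\theta n\Lambda^2$, which gives the second case.
\end{proof}

Since $\Lambda=O(L+\sigma\log n)$, the powers of $\log n$ in Theorems~\ref{thm:line} and~\ref{thm:high}, and in the three consequences drawn from Theorem~\ref{thm:other}, are optimal.

We finish by showing that the order of independence in Theorem~\ref{thm:line} is optimal as well.
We need the following special case of a maximal inequality of M\'oricz~\cite[Theorem~1]{Moricz}.

\begin{lemma}[M\'oricz]\label{lem:moricz}
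Let $Z_1,\dots,Z_m$ be real random variables and $v_1,\dots,v_m\ge0$.
If $\E\bigl[(\sum_{t\in I}Z_t)^4\bigr]\le(\sum_{t\in I}v_t)^2$ for every interval $I\subset[1,m]$, then
$\E\bigl[\max_{j\le m}(\sum_{t\le j}Z_t)^4\bigr]\le C(\sum_{t\le m}v_t)^2$.
\end{lemma}

\begin{theorem}\label{thm:four}
Let $d=1$ and $n\ge2$, and let the $W_t$ be centered and four-wise independent, with $\abs{W_t}\le\sigma$.
Under either standard schedule,
\[
    \E\bigl[f(X_n)-f_\star\bigr]
\le
    C\cdot\frac{D^2/\gamma+\gamma(L+\sigma)^2\log n}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Put $\eta\coloneqq\gamma/\sqrt n$, $b\coloneqq L+\sigma$, and $T_j\coloneqq\sum_{t=n-j}^{n-1}\eta_tW_t$ for $0\le j<n$.
Let $M\coloneqq\max_j\abs{T_j}$.
For the integers $i\ge0$ with $2^i<n/2$, let $M_i$ be the maximum of $\abs{T_j}$ over $j<\min\{2^{i+1},n/2\}$.
We first prove the pathwise bound
\begin{equation}\label{eq:pathwise}
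    f(X_n)-f_\star
\le
    2\eta bL+\sum_i\frac{M_i^2}{2^{i+1}\eta}+\frac{(D+\gamma b+M)^2}{\eta n}.
\end{equation}
By reflection, assume that $X_n\ge x_\star$.
For $\lambda>0$, let $y_\lambda\coloneqq\inf\{x\in\X:x\ge x_\star,\ g(x)\ge\lambda\}$, with $\inf\emptyset=\infty$.
Since $g$ is nondecreasing,
\[
    f(X_n)-f_\star
=
    \int_{x_\star}^{X_n}g(x)\,\mathrm dx
=
    \int_0^L(X_n-y_\lambda)_+\,\mathrm d\lambda.
\]
Suppose that $X_n>y_\lambda$, and let $k$ be the least index such that $X_t>y_\lambda$ throughout $[k,n]$.
For $k\le t<n$, we have $g(X_t)\ge\lambda$, and the projection does not move the point to the right, because $X_{t+1}>\inf\X$.
Thus
\[
    X_n-y_\lambda
\le
    X_k-y_\lambda+\abs{T_{n-k}}-\lambda\eta(n-k).
\]
By minimality, $X_k-y_\lambda$ is at most $\eta_{k-1}b$ if $k>1$, and at most $D$ if $k=1$.
If $k>n/2$, then $\eta_{k-1}\le2\eta$.
Distinguishing according to the size of $n-k$, we obtain
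\[
    (X_n-y_\lambda)_+
\le
    2\eta b+\sum_i\bigl(M_i-\lambda\eta2^i\bigr)_++\Bigl(D+\gamma b+M-\frac{\lambda\eta n}2\Bigr)_+.
\]
Integrating in $\lambda$ gives \eqref{eq:pathwise}.

By four-wise independence, $\E\bigl[(\sum_{t\in I}\eta_tW_t)^4\bigr]\le3\sigma^4(\sum_{t\in I}\eta_t^2)^2$ for every interval $I$.
Lemma~\ref{lem:moricz}, applied in reverse time, yields $\E[M_i^2]\le C\sigma^2\eta^22^i$ and $\E[M^2]\le C\sigma^2\gamma^2\log n$.
There are at most $\log_2n$ values of $i$, so taking expectations in \eqref{eq:pathwise} completes the proof.
\end{proof}

\end{document}
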